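# Sharp Error Rates for Filtered Semantic Search in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How often does filtered search by vector arithmetic return an irrelevant document? *Filtered Semantic Search via Vector Arithmetic* proposes a Gaussian model in dimension $d$ with $n$ irrelevant documents, and states a bound of $0.943^{d-1}kn$ on the expected number of them in the top $k$. We determine this expectation for large $d$ and every $n$: up to a constant factor when the number of relevant documents is fixed, and to exponential order when it is subexponential. The stated bound fails on part of its parameter range, where the best uniform base is $40/41$. On the same range, doubling the query gives base $0.895$. Cosine ranking gives $0.885$ for any irrelevant corpus independent of the query and the relevant documents. The optimal rule, which knows the model parameters, gives $0.769$. Finally, when the number of relevant documents is fixed and known and the noise level is bounded below, $O(d)$ ordinary $k$-NN calls come within a constant factor of this optimal rule, without knowing the filter strength or the noise level.

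## 1 Introduction

Vector search retrieves the documents whose embeddings lie nearest to that of a query. A shopper who asks for *jackets* may also insist that they be *green*. The paper *Filtered Semantic Search via Vector Arithmetic*, hereafter FSS, handles such a request by adding a multiple of a filter direction $f$ to the query vector $q$ and searching around $q+\lambda f$. The index is left untouched.

The main theorem of FSS concerns a model in which relevant documents scatter around $q+\gamma f$ with noise level $\sigma$. For $\lambda,\gamma,\sigma\le4/5$, it asserts that the top $k$ contain at most $0.943^{d-1}kn$ irrelevant documents on average. This leaves three questions. What is the true error, particularly beyond $n\approx1.06^d$, where the bound is vacuous? How much does it help to have more than $k$ relevant documents? And what is lost by not knowing $\gamma$ and $\sigma$?

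We answer these questions within the model. Our results are as follows.

1. **The error rate** (Theorem 1). With $m$ relevant documents, we find the error up to constants for fixed $m$. For subexponential $m$ we find its exponent and the sharp threshold on $n$.
2. **A correction and two better bounds** (Corollary 5 and Theorem 7). The bound of FSS is false at $\lambda=0$, $\gamma=\sigma=4/5$. A smaller bound holds on the whole range if the query is doubled, or if documents are ranked by cosine. The latter needs no isotropy of the irrelevant documents, only their independence of the query and the relevant documents.
3. **Optimal retrieval with unknown parameters** (Theorem 6). For fixed, known $m$ and $\sigma$ bounded below, ignorance of $\gamma$ and $\sigma$ costs only a constant factor, uniformly in $n$.

## 2 Background and Related Work

Reimers & Gurevych (2020) showed that false positives in dense retrieval grow with the size of the index. Ashrafi & Roth (2026) and Meivar & Avidan (2026) study how distractors displace one or several relevant items, in terms of the distances or scores of those items. We must also average over rare configurations of relevant documents, which are correlated through their common center.

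The closest mathematics comes from channel coding. For $m=k=1$, our problem is random coding with a mismatched decoder. In that case the exponent and threshold of Theorem 1 are instances of those of Gallager (1965) and Kaplan & Shamai (1993). Polynomial prefactors were studied by Altuğ & Wagner (2014), Scarlett et al. (2014) and Honda (2017). We claim no novelty for the form of the answer in that case, and we use the tilting method of these works, which goes back to Bahadur & Ranga Rao (1960). For $m>k$, an error requires several dependent documents to be overtaken together, and both the exponent and the prefactor change.

Merging ranked lists to cope with unknown parameters is due to Feder & Lapidoth (1998). Elkayam & Feder (2014; 2026) merge by pairwise error probabilities, as we do. The standard guarantee loses a factor equal to the number of lists, here of order $d$. We remove this loss with query-dependent weights. The argument exploits the Gaussian fluctuations of $(q,f)$ and makes no claim about general channels.

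Our cosine analysis uses spherical caps as in Shannon (1959), and the sum-and-difference device of Pitman (1939). Large deviations of the sample correlation are known; see Truong & Zani (2019). We prove an explicit bound valid in every dimension $d\ge2$.

## 3 Method

**Problem** Let $q,f,Z_1,\dots,Z_m,Y_1,\dots,Y_n$ be independent $\mathcal N(0,I_d)$ vectors. The relevant documents are $X_j=\mu+\sigma Z_j$, where $\mu=q+\gamma f$. The irrelevant documents are the $Y_i$. We call this the *standard model*, and call the range $\lambda,\gamma\in[0,4/5]$, $\sigma\in(0,4/5]$ the *box*.

A retrieval rule sees $q$, $f$ and the randomly shuffled corpus, and returns $k\le m$ documents. Let $N$ be the number of irrelevant ones returned. Throughout,
$$s=m-k+1,\qquad R=\frac1d\log\frac n{\sqrt d}.$$

**Intuition** If $z=(\gamma,v)$, with $v=\sigma^2<1$, were known, the likelihood ratio would tell us to search around
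$$w_z=\frac{q+\gamma f}{1-v}.$$
Since $z$ is unknown, we try a grid of values and merge the answers. The difficulty is deciding which list to trust.

The normalized Gram matrix $\hat S=\frac1d\mathrm{Gram}(q,f)$ has a law that does not depend on $z$. However, the queries responsible for most *errors* have $\hat S$ near a matrix $S_z$ that does depend on $z$. We therefore favor the parameters for which the present query is a typical cause of error.

**Algorithm** For $\rho\in[0,1]$, put $\kappa=s\rho/(s+\rho v)$ and
$$E_s^\circ(\rho;z)=-\frac\rho2\log v+\frac{s+\rho}2\log\frac{s+\rho v}{s+\rho}+\frac12\log\big(1+\kappa(1+\gamma^2)\big).\tag{1}$$
Let $\rho_z$ maximize $E^\circ_s(\rho;z)-\rho R$ on $[0,1]$; it is unique by Lemma 8. Let $\kappa_z$ be the corresponding $\kappa$, and set
$$S_z=\left(I_2+\kappa_z\begin{pmatrix}1&\gamma\\ \gamma&\gamma^2\end{pmatrix}\right)^{-1}.$$

---

**Algorithm 1** Weighted merging

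1. **Input** $q,f,n,m,k$ and a lower bound $\sigma_0\in(0,4/5)$ on $\sigma$.
2. Let $\mathcal G$ be the square grid of spacing $d^{-1/2}$ in $[0,4/5]\times[\sigma_0^2,16/25]$ that contains $(0,\sigma_0^2)$.
3. Sort $\mathcal G$ by increasing $\|\hat S-S_z\|$, breaking ties in a fixed order. Let $r_z\ge1$ be the position of $z$.
4. Retrieve the $k$ nearest neighbors of $w_z$ for each $z\in\mathcal G$.
5. **Output** the $k$ retrieved documents $x$ with the smallest scores $\min_z r_z^2\pi_z(x)$.

---

Here $\pi_z(x)=\Pr_{Y\sim\mathcal N(0,I_d)}[\,|Y-w_z|\le|x-w_z|\,]$ is a value of a noncentral $\chi^2$ distribution function, and $\|\cdot\|$ is the Frobenius norm.

## 4 Theory

We first analyze Euclidean $k$-NN search around one vector $w$, in a model that includes the standard one.

- *Relevant vectors* are $\mu+\sigma Z_j$.
- *Irrelevant vectors* are $\mu'+Y_i$.

The $d$ coordinate triples of $(w,\mu,\mu')$ are i.i.d., centered, jointly Gaussian, and independent of the $Z_j$ and $Y_i$. This allows rescaled queries, several filters, and Gaussian error in the filter direction.

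Put $a=\mu'-w$ and $b=\mu-w$. Let $K$ be the covariance matrix of a coordinate pair of $(a,b)$, with diagonal entries $A,B$ and determinant $\Delta$. We call $(K,\sigma)$ *admissible* if
$$\sigma>0\quad\text{and}\quad g:=A+1-B-\sigma^2>0.$$
The second condition says that relevant vectors are nearer to $w$ in mean square. It holds for $w=q+\lambda f$ throughout the box.

The case $n=m=k=1$ is a useful starting point. The difference of the two squared distances is a sum of $d$ i.i.d. terms. The moment generating function of one term at $\theta/2$ is $(1+g\theta-D\theta^2)^{-1/2}$, where $D=\sigma^2(1+A)+B+\Delta$. Cramér's theorem gives
$$(\mathbb EN)^{1/d}\to\beta:=\big(1+g^2/(4D)\big)^{-1/2}.\tag{2}$$

For the general case, let $\rho\in[0,1]$ and $\theta>0$. Define
$$E_s(\rho,\theta)=\frac12\Big[\rho\log(1+\theta)+s\log\Big(1-\frac{\rho\theta\sigma^2}s\Big)+\log(1+xA-yB-xy\Delta)\Big],$$
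where $x=\rho\theta/(1+\theta)$ and $y=\rho\theta/(1-\rho\theta\sigma^2/s)$. Set $E_s=-\infty$ if the argument of a logarithm is not positive. Also define
$$F_s=\max_{\rho,\theta}\{E_s(\rho,\theta)-\rho R\},\qquad \Pi(\rho)=\frac1{(1+\rho\sqrt d)^{s-1}\,(1+\rho(1-\rho)\sqrt d)},$$
$$\phi(\theta)=\frac12\Big[\log(1+\theta)+\frac{\theta A}{1+\theta}-\theta(B+\sigma^2)\Big],\qquad R^*=\max_{\theta>0}\phi(\theta).$$

**Theorem 1.** *Let $(K,\sigma)$ lie in a compact set of admissible parameters, on which all constants may depend.*

*(a) For all $d,n,m,k,\rho,\theta$ and every integer $1\le r\le s$,*
$$\mathbb EN\le\binom{k+r-1}{r}n^\rho e^{-dE_r(\rho,\theta)}.$$

*(b) Fix $m$. For $d\ge d_0$, every $n\ge1$, and any $(\rho,\theta)$ attaining $F_s$,*
$$c\,\Pi(\rho)e^{-dF_s}\le\mathbb EN\le C\,\Pi(\rho)e^{-dF_s}.$$
*Here $c,C,d_0$ may depend on $m$, but not on $n$.*

*(c) For $d\ge d_0$, every $n\ge1$ and all $k\le m\le e^{cd}$,*
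$$|\log\mathbb EN+dF_s|\le C\sqrt{d\log(2m)}.$$

*(d) Fix $(K,\sigma)$, and let $\log m=o(d)$ and $\frac1d\log n\to R_0$. If $R_0<R^*$, then $\mathbb EN\to0$ exponentially fast. If $R_0>R^*$, then $\Pr[N=k]\to1$.*

The analysis has three steps. We reduce to the event that one irrelevant document overtakes $s$ specified relevant ones. We estimate its conditional probability by the Gaussian measure of a ball. We then tilt the joint law of the query and the relevant documents until that event is typical. The three lemmas below are proved in Appendix A.

**Lemma 2.** *Suppose documents are ranked by a score, the relevant scores are exchangeable given the irrelevant ones, and almost surely no relevant document is tied. Let $p_r$ be the probability that some irrelevant document outranks all of $X_1,\dots,X_r$. For $1\le r\le s$,*
$$p_s\le\mathbb EN\le\binom{k+r-1}{r}p_r.$$

For fixed $u$ and $a$, write $P(u,a)=\Pr[\,|a+Y_1|^2\le u\,]$ and
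$$\iota(u,a)=\frac{\theta u}2-\frac{\theta|a|^2}{2(1+\theta)}-\frac d2\log(1+\theta),\qquad \delta(u,a)=2\partial_\theta\iota=u-\frac{|a|^2}{(1+\theta)^2}-\frac d{1+\theta}.$$

**Lemma 3.** *Always $P\le e^\iota$. For $\theta$ in a compact subset of $(0,\infty)$ and large $d$, we have $P\le Cd^{-1/2}e^\iota$. If also $|a|^2\le Ld$ for a fixed $L$, and $|\delta|\le cd$, then $P\ge c_Ld^{-1/2}e^{\iota-C\delta^2/d}$.*

Let $P_j,\iota_j,\delta_j$ be these quantities at $u=|b+\sigma Z_j|^2$, and put $T_j=\iota_j+dR$. A bar denotes the average over $j\le s$. Write $a,b$ as linear combinations of independent standard Gaussian vectors $h_1,h_2$, and let $W$ be the Gram matrix of $h_1,h_2,Z_1,\dots,Z_s$. Then
$$\iota_j=\tfrac12\operatorname{tr}(M_jW)-\tfrac d2\log(1+\theta)$$
for a symmetric matrix $M_j$ of rank at most two. Put $Q=\rho\bar M$.

Integrating out the $Z_j$ turns $e^{\rho\bar\iota}$ into
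$$(1+\theta)^{-\rho d/2}(1-\rho\theta\sigma^2/s)^{-sd/2}\,e^{(y|b|^2-x|a|^2)/2}.$$
Integrating out $(a,b)$ then gives
$$\mathbb Ee^{\rho\bar\iota}=e^{-dE_s(\rho,\theta)}=\big((1+\theta)^\rho\det(I-Q)\big)^{-d/2}.\tag{3}$$
The expectation is finite, and the last expression applies, exactly when $I-Q\succ0$. In that case let $\tilde{\mathbb P}$ be the law with density proportional to $e^{\rho\bar T}$. Under $\tilde{\mathbb P}$, the coordinates of $(h_1,h_2,Z_1,\dots,Z_s)$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma=(I-Q)^{-1}$.

**Lemma 4.** *The maximum $F_s$ is attained. Take any maximizer, replacing $\theta$ by a maximizer of $\phi$ if $\rho=0$. Then $\theta$ and the eigenvalues of $I-Q$ lie in $[c,C]$, uniformly in $s,n,d$, and $E_s(\rho,\theta)\ge0$. Moreover $\tilde{\mathbb E}\delta_j=0$. The mean $\tau=\tilde{\mathbb E}T_j$ is zero if $0<\rho<1$, nonnegative if $\rho=0$, and nonpositive if $\rho=1$.*

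*Proof of Theorem 1.* The irrelevant documents are conditionally independent, so
$$p_s=\mathbb E\big[1-(1-\min_{j\le s}P_j)^n\big]\asymp\mathbb E\min\{1,\,n\min_{j\le s}P_j\},\tag{4}$$
with upper constant $1$ and lower constant $1-1/e$.

*(a)* By Lemma 3, $\min\{1,n\min_jP_j\}\le n^\rho e^{\rho\bar\iota}$. Apply (3) and (4) with $r$ in place of $s$, and then Lemma 2.

*(b)* For now assume only that $\theta$ and the eigenvalues of $I-Q$ lie in $[c,C]$. Define the symmetric matrix $G$ by
$$W=d\Sigma+\sqrt d\,\Sigma^{1/2}G\Sigma^{1/2}.$$
By the Wishart density formula, the density of $G$ under $\tilde{\mathbb P}$ is proportional to $\exp\sum_i\psi_d(g_i)$. Here $g_i$ are the eigenvalues of $G$, and
$$\psi_d(t)=\tfrac{d-s-3}2\log(1+t/\sqrt d)-\tfrac12t\sqrt d,$$
with $\psi_d=-\infty$ for $t\le-\sqrt d$. These functions are concave, vanish at $0$, and converge locally uniformly to $-t^2/4$. Hence $\psi_d(t)\le C-|t|$ for large $d$. It follows that the density of $G$ is at most $Ce^{-\|G\|}$, and is at least $c_L$ on $\|G\|\le L$.

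We have $T=\tau\mathbf 1+\sqrt d\,\ell(G)$, where $\ell_j(G)=\frac12\operatorname{tr}(\Sigma^{1/2}M_j\Sigma^{1/2}G)$. The diagonal entry of $\sum_ic_iM_i$ belonging to $Z_j$ is $c_j\theta\sigma^2$. So all $s$ singular values of $\ell$ lie in $[c,C]$. Integrating over the kernel of $\ell$ shows that the measure $\tilde{\mathbb E}[(1+\|G\|)^4;\,T\in dt]$ has density at most
$$C\prod_{j\le s}d^{-1/2}e^{-c|t_j-\tau|/\sqrt d}.\tag{5}$$

Put $H(t)=e^{-\rho\bar t}\min\{1,e^{\min_jt_j}\}$. On the region where $t_1$ is the smallest coordinate,
$$H(t)=h(t_1)\prod_{j\ge2}e^{-\rho(t_j-t_1)/s},\qquad h(u)=\min\{e^{-\rho u},e^{(1-\rho)u}\}.$$
Integrate this against (5). Each $t_j$ with $j\ge2$ contributes at most $C\min\{1,1/(\rho\sqrt d)\}$. Since $h\le1$ and $\int h=1/(\rho(1-\rho))$, the variable $t_1$ contributes at most $C\min\{1,1/(\rho(1-\rho)\sqrt d)\}$. Summing over the $s$ regions gives at most $C\Pi(\rho)$, whatever the value of $\tau$.

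Lemma 3 gives $nP_j\le Ce^{T_j}$. Changing measure and shifting each $T_j$ by $\log J$, we obtain, for every $J\ge1$,
$$\mathbb E\min\{1,\,J(1+\|G\|)^4\,n\min_jP_j\}\le CJ^\rho\,\Pi(\rho)\,e^{-d(E_s(\rho,\theta)-\rho R)}.\tag{6}$$
At the maximizer of Lemma 4, (4), (6) and Lemma 2 give the upper bound.

For the lower bound, work at that maximizer. Put
$$l_1=\frac{\sqrt d}{1+\rho(1-\rho)\sqrt d},\qquad l_2=\frac{\sqrt d}{1+\rho\sqrt d}.$$
Let $\Omega$ be the set of $t$ with $0\le t_j-t_1\le l_2$ for $j\ge2$, and with $t_1\in[\tau,\tau+l_1]$ if $\rho\le\frac12$, or $t_1\in[\tau-l_1,\tau]$ if $\rho>\frac12$. The sign conditions on $\tau$ give $H\ge e^{-3}$ on $\Omega$.

The set $\Omega$ has volume $d^{s/2}\Pi(\rho)$ and lies within $O(\sqrt d)$ of $\tau\mathbf 1$. For a large constant $L$, the event $\{T\in\Omega,\ \|G\|\le L\}$ therefore has $\tilde{\mathbb P}$-probability at least $c\Pi(\rho)$. On this event $|a|^2=O(d)$, and $\delta_j=O(\sqrt d)$ because $\tilde{\mathbb E}\delta_j=0$. Lemma 3 gives $nP_j\ge ce^{T_j}$. Changing measure in (4) yields $\mathbb EN\ge p_s\ge c\Pi(\rho)e^{-dF_s}$.

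*(c)* Take the maximizer of Lemma 4 and put $\eta=\sqrt{d\log(2m)}$. Under $\tilde{\mathbb P}$, each of $T_j$, $\delta_j$ and $|a|^2$ is, after centering, a sum of $d$ i.i.d. variables with bounded subexponential norm. By Bernstein's inequality and a union bound, all lie within $C\eta$ of their means with probability at least $\frac12$.

If the constant in $m\le e^{cd}$ is small, Lemma 3 applies on this event and gives $nP_j\ge e^{\tau-C\eta}$. Lemma 4 implies $e^{-\rho\tau}\min\{1,e^\tau\}=1$. Changing measure in (4) gives $p_s\ge e^{-dF_s-C\eta}$.

For the upper bound, use (a) with $r=\min\{s,\lceil d/\eta\rceil\}$. The binomial coefficient is at most $m^r\le e^{C\eta}$, and $n^\rho\le\sqrt d\,e^{d\rho R}$. This suffices if $r=s$. Otherwise $r\ge d/\eta$ exceeds a large constant. Replacing $s$ by $r$ then changes both $y$ and the middle term of $E_s$ by $O(1/r)$. The argument of the last logarithm is at least $1/(1+\theta)$, because $E_s\ge0$. Hence $dE_r\ge dE_s-Cd/r\ge dE_s-C\eta$.

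*(d)* Let $\theta$ maximize $\phi$. We have $\partial_\rho E_1(0,\theta)=R^*$, so (a) with $r=1$ and small $\rho$ proves the first claim.

For the second, put $u=(B+\sigma^2-\varepsilon)d$. With probability tending to one, all $m$ relevant squared distances exceed $u$, and $\big||a|^2-Ad\big|\le\varepsilon d$. Then $\iota(u,a)\ge-d(R^*+C\varepsilon)$, and $|\delta(u,a)|\le2\varepsilon d$ since $\phi'(\theta)=0$. By Lemma 3, the number of irrelevant documents within squared distance $u$ is conditionally binomial with mean at least $e^{d(R_0-R^*-C\varepsilon-o(1))}$. For small $\varepsilon$, it exceeds $k$ with probability tending to one. ∎

We can now compare with FSS. The calculation is in Appendix B.

**Corollary 5.** *In the standard model, throughout the box and for all $d,n$ and $k\le m$,*
$$\mathbb EN\le(40/41)^dkn\ \text{ for }w=q+\lambda f,\qquad \mathbb EN\le0.895^d\,kn\ \text{ for }w=2(q+\lambda f).$$
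*The base $40/41$ cannot be lowered. For $w=q$, $\gamma=\sigma=4/5$, fixed $m$ and $n=\lfloor1.059^d\rfloor$, we have $\Pr[N=k]\to1$, although $0.943^{d-1}kn\to0$.*

The proof in FSS uses the inequality $(\sigma^2+(\lambda-\gamma)^2)/(2+\lambda^2)\le\frac12$, but this ratio is $0.64$ at the point above. Its statement refers to neighbors of $q$, and its proof to neighbors of $q+\lambda f$. The counterexample has $\lambda=0$, so it covers both readings.

Theorem 1(b) also handles a fixed number of admissible classes of irrelevant documents. The probability $p_s$ lies between the maximum and the sum of its classwise values, so $\mathbb EN$ has the order of the sum of the classwise formulas. For example, documents with the right topic and a wrong, independent filter $f'$ have law $\mathcal N(q+\gamma f',\sigma^2I_d)$. After dividing all vectors by $\sigma$, the query $q+\lambda f$ has $g=2\lambda\gamma/\sigma^2$ against this class. The class is thus admissible exactly when $\lambda\gamma>0$.

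Next we compare with every possible rule. Let $\mathrm{OPT}$ be the least value of $\mathbb EN$ over all retrieval rules, including those that know $\gamma$ and $\sigma$.

**Theorem 6.** *Consider the standard model with $\gamma\in[0,4/5]$ and $\sigma\in(0,4/5]$, and put $z=(\gamma,\sigma^2)$.*

*(a) Search around $w_z$ attains $\mathrm{OPT}$. For this query, $\max_\theta E_s(\rho,\theta)=E_s^\circ(\rho;z)$ and $R^*=\frac12(\gamma^2+\sigma^2)-\log\sigma>\log1.72$. Also $\mathrm{OPT}\le0.769^dkn$.*

*(b) Fix $m$ and $\sigma_0$. There are $C,d_0$, depending only on these, such that Algorithm 1 makes $O(d)$ $k$-NN calls and satisfies*
$$\mathbb EN\le C\cdot\mathrm{OPT}$$
*for all $d\ge d_0$, $n\ge1$, $\gamma\in[0,4/5]$ and $\sigma\in[\sigma_0,4/5]$.*

The proof is in Appendix C. Its main point is that, under the tilted law, the correct grid point has position $O(\rho^{-6})$. By (6), its weight then costs a factor $O(\rho^{-12\rho})$, which is bounded.

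Finally, the implementation in FSS normalizes embeddings, and so ranks by cosine. In that case the Gaussian assumption on irrelevant documents can be dropped.

**Theorem 7.** *Let $d\ge2$, $\lambda,\gamma\ge0$ and $\sigma>0$. Keep $q,f,X_j$ as in the standard model. Let the irrelevant corpus be any collection of $n$ nonzero vectors independent of $(q,f,X_1,\dots,X_m)$, and rank by cosine with $q+\lambda f$. Define $\zeta,t_n\ge0$ by*
$$\tanh\zeta=\frac{1+\lambda\gamma}{\sqrt{(1+\lambda^2)(1+\gamma^2+\sigma^2)}},\qquad(\cosh t_n)^{d-1}=n.$$
*Then $\mathbb EN\le k\Psi$, where*
$$\Psi=\begin{cases}n\cosh(\zeta/2)^{-2(d-1)},&t_n\le\zeta/2,\\ \cosh(\zeta-t_n)^{-(d-1)},&\zeta/2\le t_n\le\zeta,\\ 1,&t_n\ge\zeta.\end{cases}$$
*In the box, $\mathbb EN\le0.885^{d-1}kn$. In the standard model with $m=k$, we also have $\mathbb EN\ge c_\zeta\Psi/d$.*

The proof is in Appendix D.

For $d=384$, $n=10^9$ and $k=10$, FSS reports a bound of $1.73$ irrelevant results. Uniformly over the box, our bounds are $4\times10^{-9}$ for the doubled query, $5\times10^{-11}$ for cosine ranking, and $2\times10^{-34}$ for the optimal rule. These figures concern the model; we ran no experiments on transformer embeddings.

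## A Proofs of Lemmas 2–4

*Proof of Lemma 2.* If the best irrelevant document outranks $s$ relevant ones, at most $k-1$ documents precede it. Hence $N\ge1$, which gives the lower bound.

Conversely, suppose $N\ge1$. Only $k-N$ relevant documents are returned, so the best irrelevant document outranks at least $r+N-1$ of $X_1,\dots,X_{k+r-1}$. It therefore outranks every member of at least $\binom{r+N-1}r\ge N$ of their $r$-subsets. Take expectations. ∎

*Proof of Lemma 3.* Tilting the law of $a+Y_1$ by $e^{-\theta|a+Y_1|^2/2}$ gives
$$P=e^\iota\,\mathbb E[e^{\theta(V-u)/2};V\le u],\qquad(1+\theta)V=\chi^2_{d-1}+\big(\xi+|a|/\sqrt{1+\theta}\big)^2,$$
where $\xi$ is an independent standard normal. The expectation is at most one. By Stirling's formula, the $\chi^2_{d-1}$ density is at most $Cd^{-1/2}$. The same then holds for $V$, which gives the second bound.

Stirling's formula also shows that the $\chi^2_{d-1}$ density at $d+t$ is at least $cd^{-1/2}e^{-Ct^2/d}$ for $|t|\le d/2$. Given $\xi\in[-1,1]$, the event $u-1\le V\le u$ confines $\chi^2_{d-1}$ to an interval of length $1+\theta$ located at $d+(1+\theta)\delta+O_L(\sqrt d)$. Restricting the expectation to this event gives the lower bound. ∎

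*Proof of Lemma 4.* Since $\mathbb E\iota_j=-d\phi(\theta)$, Jensen's inequality in (3) gives $E_s\le\rho\phi(\theta)$. Expanding at $\theta=0$ gives $E_s=\rho(g\theta/2+O(\theta^2))$, uniformly in $\rho$ and $s$. So $\sup_\theta E_s\ge c_0\rho$ for some $c_0>0$, and only those $\theta$ with $\phi(\theta)\ge c_0$ matter. They lie in a fixed compact subset of $(0,\infty)$, as does the maximizer of $\phi$. Upper semicontinuity gives attainment, and $E_s\ge0$ at a maximizer.

By (3), $\det(I-Q)\ge1/(1+\theta)$ there. Each $M_j$ has bounded trace norm, and hence so does $Q$. Every product of some of the eigenvalues of $I-Q$ is thus at most $e^C$. Together with the determinant bound, this bounds each eigenvalue above and below.

Differentiating (3) and using symmetry in $j$ gives
$$d\,\partial_\theta E_s=-\tfrac\rho2\tilde{\mathbb E}\delta_j,\qquad d\,\partial_\rho(E_s-\rho R)=-\tau.$$
The remaining claims are the first-order conditions. When $\rho=0$, use $\mathbb E\delta_j=-2d\phi'(\theta)=0$. ∎

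## B Proof of Corollary 5

For $\theta<\sigma^{-2}$, direct expansion gives $e^{2E_1(1,\theta)}=1+g\theta-D\theta^2$ whenever the right side is positive. Since $D\ge\sigma^2g$, we may take $\theta=g/(2D)$. Theorem 1(a) then gives $\mathbb EN\le kn\beta^d$.

For $w=\alpha(q+\lambda f)$,
$$g=2\alpha(1+\lambda\gamma)-\gamma^2-\sigma^2,$$
$$D=\sigma^2\big(1+\alpha^2(1+\lambda^2)\big)+(1-\alpha)^2+(\gamma-\alpha\lambda)^2+\alpha^2(\gamma-\lambda)^2.$$
Let $\alpha\in\{1,2\}$. Then $g>0$ in the box, and $g/\sqrt D$ decreases in $\sigma$, so take $\sigma=4/5$. The function $\sqrt D$ is the norm of an affine function of $(\lambda,\gamma)$. For every $t\ge0$, $g-t\sqrt D$ is therefore concave in each of $\lambda$ and $\gamma$. Hence $g^2/(4D)$ is minimized at a corner. Its values there, rounded down, are as follows.

| $(\lambda,\gamma)$ | $(0,0)$ | $(0,\frac45)$ | $(\frac45,0)$ | $(\frac45,\frac45)$ |
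|---|---|---|---|---|
| $\alpha=1$ | 0.361 | exactly $81/1600$ | 0.155 | 0.591 |
| $\alpha=2$ | 0.672 | 0.2499 | 0.257 | 1.075 |

This gives $\beta\le40/41$ and $\beta<0.895$ respectively. Sharpness follows from (2).

At the counterexample, $A=1$ and $B+\sigma^2=1.28$. The maximizer of $\phi$ satisfies $1/(1+\theta)=(\sqrt{6.12}-1)/2$. Thus $R^*<0.056<\log1.059$, and Theorem 1(d) applies. Finally, $0.943\cdot1.059<1$. ∎

## C Proof of Theorem 6

**Lemma 8.** *Fix $s$ and $\sigma_0$. On the rectangle of Algorithm 1, $\rho_z$ is unique. Uniformly in $R$,*
$$c\rho_z^3|z-z'|\le\|S_z-S_{z'}\|\le C|z-z'|.$$

*Proof.* The first two terms of (1) are concave in $\rho$. The third is strongly concave, because $\kappa$ is concave and $\partial_\rho\kappa\ge1/4$. The mixed derivatives in $\rho$ and $z$ are bounded. So $\rho_z$ is unique and Lipschitz in $z$, uniformly in $R$. This gives the upper bound.

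Next,
$$\partial_vE_s^\circ=-\frac{\kappa(1-v)}{2v}-\frac{(1+\gamma^2)\kappa^2}{2s(1+\kappa(1+\gamma^2))}$$
decreases in $\kappa$, and hence in $\rho$. Therefore $\rho_z$ is nonincreasing in $v$.

Write $\rho,\kappa$ and $\rho',\kappa'$ for the values at $z$ and $z'$, and put $\varepsilon=\|S_z-S_{z'}\|$. We may assume $\rho>0$ and $\varepsilon\le c\rho^2$ for a small $c$, since otherwise the lower bound is trivial. Comparing the entries of the inverse matrices gives
$$|\kappa-\kappa'|+|\kappa\gamma-\kappa'\gamma'|\le C\varepsilon.$$
As $\rho/2\le\kappa\le\rho$, we obtain $|\gamma-\gamma'|\le C\varepsilon/\rho$ and $\rho'\ge\kappa'\ge\rho/4$.

Let $\rho''=\rho_{(\gamma,v')}$. Then $|\rho''-\rho'|\le C\varepsilon/\rho$, so $\rho''\ge\rho/8$. Since $1/\kappa=1/\rho+v/s$,
$$\frac{v'-v}s+\Big(\frac1{\rho''}-\frac1\rho\Big)=\Big(\frac1{\kappa'}-\frac1\kappa\Big)+\Big(\frac1{\rho''}-\frac1{\rho'}\Big)=O(\varepsilon/\rho^3).$$
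By monotonicity, the two terms on the left cannot have opposite signs. Thus $|v'-v|\le C\varepsilon/\rho^3$. ∎

*Proof of Theorem 6.* *(a)* Given $(q,f)$, let $p_X,p_Y$ be the densities of a relevant and an irrelevant document. Completing the square gives
$$\frac{p_X(x)}{p_Y(x)}\propto\exp\Big(-\frac{1-v}{2v}|x-w_z|^2\Big).$$
The posterior probability that a given $m$-set is the relevant set is proportional to the product of its likelihood ratios. Swapping two documents shows that the one with the larger ratio is more likely to be relevant. So the $k$ nearest neighbors of $w_z$ minimize $\mathbb EN$.

We next adapt Gallager's use of Hölder's inequality. Put $\omega=s/(s+\rho)$. For any fixed linear combination $w$ of $q,f$ and any $\theta$,
$$\mathbb E[e^{\rho\bar\iota}\mid q,f]=\Big(\int p_Xe^{\rho\theta|x-w|^2/(2s)}\Big)^s\Big(\int p_Ye^{-\theta|x-w|^2/2}\Big)^\rho\ge\Big(\int p_X^\omega p_Y^{1-\omega}\Big)^{s+\rho}.\tag{7}$$
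Equality holds at $w=w_z$ and $\theta=\omega(1-v)/v$. The last Gaussian integral, raised to the power $s+\rho$, equals
$$v^{\rho d/2}\Big(\frac{s+\rho v}{s+\rho}\Big)^{-(s+\rho)d/2}e^{-\kappa|\mu|^2/2}.\tag{8}$$
Averaging over $\mu$ gives (1).

For $w_z$ we have $A=(1+\gamma^2)/(1-v)^2$ and $B=v^2A$, so the parameters are admissible. The concave function $\phi$ is stationary at $\theta=(1-v)/v$, which gives the stated $R^*$. Finally,
$$e^{-E_1^\circ(1;z)}=\frac{2\sigma}{\sqrt{(1+\sigma^2)(2+\sigma^2+\gamma^2)}}.$$
Both this base and $R^*$ are worst at $\gamma=0$, $\sigma=4/5$, where they equal $0.7689\ldots$ and $0.5431\ldots$. Apply Theorem 1(a) with $r=\rho=1$.

*(b)* Suppose a document's score is attained at $z'$. Every document nearer to $w_{z'}$ has a smaller score. So the $k$ best scores in the entire corpus all belong to retrieved documents, and Lemma 2 applies to Algorithm 1.

Let $z$ be the true parameter, and put $\rho=\rho_z$ and $\theta=\omega(1-v)/v$. By (a) and Theorem 1(b),
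$$\mathrm{OPT}\asymp\Pi(\rho)\,e^{-d(E_s^\circ(\rho;z)-\rho R)}.\tag{9}$$
If $\rho=0$, then $\mathrm{OPT}\ge c$, and the claim follows from $N\le k$. Assume $\rho>0$.

Choose $z_*\in\mathcal G$ with $|z_*-z|\le\sqrt{2/d}$. Form $P_j,Q,\Sigma,G$ for the query $w_{z_*}$ at this same $(\rho,\theta)$, with $(h_1,h_2)=(q,f)$. Given $(q,f)$, each $\pi_{z'}(Y_i)$ is uniform on $[0,1]$. An irrelevant score is therefore at most $t$ with probability at most $\sum_{z'}t/r_{z'}^2\le2t$. For Algorithm 1 this gives
$$p_s\le\mathbb E\min\{1,\,2r_{z_*}^2\,n\min_{j\le s}P_j\}.\tag{10}$$

At $w_z$, Lemma 4 bounds the spectrum of $I-Q$. By (7) and (8), the tilted covariance of $(q,f)$ there is $S_z$. The matrix $Q$ is a polynomial in the two coefficients of $w$, so passing to $w_{z_*}$ changes it by $O(d^{-1/2})$. The spectral bounds persist for large $d$. Since $\hat S$ is a block of $W/d$,
$$\|\hat S-S_z\|\le C(1+\|G\|)/\sqrt d.\tag{11}$$
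By (7), $E_s(\rho,\theta)$ is maximal at $w_z$ as a function of those coefficients. By (3), its Hessian is bounded nearby. Its value at $w_{z_*}$ is thus at least $E_s^\circ(\rho;z)-C/d$.

Now let $z'$ be placed no later than $z_*$. By (11) and the upper bound in Lemma 8,
$$\|S_{z'}-S_z\|\le\|S_{z_*}-\hat S\|+\|\hat S-S_z\|\le C(1+\|G\|)/\sqrt d.$$
The lower bound in Lemma 8 gives $|z'-z|\le C\rho^{-3}(1+\|G\|)/\sqrt d$. Counting grid points in this disc yields
$$r_{z_*}\le C\rho^{-6}(1+\|G\|)^2.$$
Insert this in (10) and apply (6) with $J=C\rho^{-12}$. Since $\rho^{-12\rho}\le e^{12/e}$, we find that $p_s$ is at most a constant times the right side of (9). Lemma 2 completes the proof. ∎

## D Proof of Theorem 7

Write $\Lambda=\log\cosh$, $d'=d-1$ and $w=q+\lambda f$. Let $\xi_j$ have density proportional to $e^{-j\Lambda}$; this is the law of half the logarithm of a ratio of independent $\chi_j^2$ variables. The cosine between a fixed vector and a uniform direction has the law of $\tanh\xi_{d'}$. For $u\ge0$,
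$$cj^{-1/2}e^{-j\Lambda(u)}\le\Pr[\xi_j\ge u]\le e^{-j\Lambda(u)}.\tag{12}$$
The upper bound follows from $\cosh(u+t)\ge\cosh u\cosh t$ for $t\ge0$. For the lower bound, integrate over $[u,u+1/j]$, using that $\Lambda$ is 1-Lipschitz and $\int e^{-j\Lambda}\asymp j^{-1/2}$.

Let $\tanh\hat\zeta$ be the cosine between $w$ and $X_1$. Rescale these vectors to have unit coordinate variance. Their sum $U_+$ and difference $U_-$ are then independent isotropic Gaussians with variance ratio $e^{2\zeta}$. Hence
$$\sinh\hat\zeta=\frac{|U_+|^2-|U_-|^2}{2|U_+||U_-|\sin\angle(U_+,U_-)}=\sinh(\zeta+\xi_d)\cosh\xi_{d'},\tag{13}$$
with $\xi_d$ and $\xi_{d'}$ independent.

**Upper bound** By rotation invariance, the direction of $w$ is uniform given $\hat\zeta$ and the irrelevant corpus. By (13), $\hat\zeta_+\ge(\zeta+\xi_d)_+$. A union bound and (12) therefore give, for $\rho\in[0,1]$,
$$p_1\le n^\rho\,\mathbb E\exp\big(-\rho d'\Lambda((\zeta+\xi_d)_+)\big).\tag{14}$$

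For $|t|<d'$, we have $\mathbb Ee^{t\xi_d}=\Gamma(\frac{d+t}2)\Gamma(\frac{d-t}2)/\Gamma(\frac d2)^2$. For $x>\frac12$,
$$(\log\Gamma)''(x)=\sum_{j\ge0}(x+j)^{-2}\le\frac1{x-1/2}.$$
So the second derivative of $\log\mathbb Ee^{t\xi_d}$ is at most $d'/(d'^2-t^2)$. Integrating twice and using symmetry gives, for $u\ge0$,
$$\log\mathbb Ee^{-d'\xi_d\tanh u}\le d'\big(u\tanh u-\Lambda(u)\big).\tag{15}$$

Take $t\in[\zeta/2,\zeta]$ and $\rho=\tanh(\zeta-t)/\tanh t$. Convexity gives $\Lambda(x_+)\ge\Lambda(t)+(x-t)\tanh t$ for all real $x$. Substitute this in (14) and apply (15) with $u=\zeta-t$. The linear terms cancel, leaving
$$p_1\le\big(ne^{-d'\Lambda(t)}\big)^\rho\,e^{-d'\Lambda(\zeta-t)}.\tag{16}$$
Let $t$ be the point of $[\zeta/2,\zeta]$ nearest to $t_n$. Then $p_1\le\Psi$, and Lemma 2 gives $\mathbb EN\le k\Psi$.

In the box, $\tanh\zeta\ge25/41$. To see this, take $\sigma=4/5$. The function
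$$1+\lambda\gamma-\tfrac{25}{41}\sqrt{(1+\lambda^2)(1+\gamma^2+\sigma^2)}$$
is concave in each of $\lambda,\gamma$ and is nonnegative at the four corners. It follows that
$$\cosh^2(\zeta/2)\ge\tfrac12\big(1+41/\sqrt{1056}\big)>1/0.885.$$
Taking $t=\zeta/2$ in (16) gives $\mathbb EN\le0.885^{d-1}kn$ for every $n$.

**Lower bound** Again let $t$ be the point of $[\zeta/2,\zeta]$ nearest to $t_n$. By (13), $\hat\zeta\le t$ whenever $\zeta+\xi_d\le t-1/d$ and $\Lambda(\xi_{d'})\le1/d$. The second event has probability at least $c$, so (12) gives
$$\Pr[\hat\zeta\le t]\ge c_\zeta d^{-1/2}e^{-d'\Lambda(\zeta-t)}.$$
In the standard model, the irrelevant cosines are i.i.d. and independent of $\hat\zeta$. One of them exceeds $\tanh t$ with probability at least $c\min\{1,nd^{-1/2}e^{-d'\Lambda(t)}\}$. Multiplying gives $p_1\ge c_\zeta\Psi/d$. When $m=k$, Lemma 2 gives $\mathbb EN\ge p_1$. ∎
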